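# CONVERGENCE CONDITIONS FOR LEAST SQUARES ADAPTIVE STRUCTURES WITHOUT IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear plant with measured state is controlled by a gain that is a fixed function of the ordinary least squares estimate. No probing signal is added. The noise is a martingale difference with nondegenerate covariance and an exponential moment. We work on the event that the estimates eventually stay in a compact subset of the domain of the design and the state is bounded by a fading sum of the noise.

On this event the estimates converge almost surely if the design is twice continuously differentiable and satisfies a transversality condition. Linear quadratic design with positive definite weights satisfies it for every plant with nonzero state matrix and any number of inputs. With one input, the control law converges on this event for every plant and every real analytic design. With two inputs this is false: we give an analytic design whose gain rotates forever, in Gaussian white noise, through an angle of order $\log\log\log t$.

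## TABLE OF CONTENTS

1. Least squares adaptive structures
2. Description of the structure
3. Theorems on convergence
4. A structure that does not converge
5. Applications
6. References

## 1. LEAST SQUARES ADAPTIVE STRUCTURES

A certainty equivalence regulator fits a model to the data and applies the control law designed for that model. Ljung [8] put the convergence of this control law first among the questions about such a structure. Assuming bounded estimates, he related it to a differential equation obtained by freezing the control.

The method meets an obstacle in his own example. Under a frozen linear feedback, all models with the same closed loop predict equally well. In [8] the difficulty is avoided by fixing the input coefficient. If all parameters are estimated, the differential equation of [9] typically has a continuum of stationary points, and it cannot tell whether the estimates stop or keep moving among them.

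Three kinds of results are available for this situation.

- The Bayesian argument of Sternby [13] and Kumar [5] proves convergence of least squares under any feedback, with no boundedness assumption. It requires Gaussian noise and excludes an unspecified null set of plants, so it gives no conclusion about a given plant. Nassiri-Toussi and Ren [10] showed that this set can be nonempty.
- The theorem of Lai and Wei [6] applies to every plant. It requires the smallest eigenvalue of the information matrix to dominate the logarithm of the largest, which feedback does not guarantee.
- Guo [3] obtains convergence under any feedback by replacing the estimator with weighted least squares. For the unmodified estimator there is a detailed theory of minimum variance control, see [4] and the recent [7].

Here we keep ordinary least squares, fix the plant, and allow non-Gaussian noise and general designs. We use the fact that the controller is a smooth, time invariant function of the estimate. Under a boundedness assumption corresponding to that of [8], we prove:

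1. If the design is transversal, the estimates converge, and the logarithmic condition of [6] is not needed for consistency (Theorem 3.1).
2. If there is one input and the design is analytic, the control law converges (Theorem 3.2).
3. For general analytic designs, neither the estimates with one input nor the control law with two inputs need converge (Theorem 4.1).

We do not prove global boundedness. For a design that is transversal at the true plant and stabilizes it, we show that the assumption holds with probability close to one after a sufficiently informative start. We make no claim that the limit control is optimal.

The structure is described in chapter 2. Chapter 3 contains the convergence theorems and chapter 4 the counterexample. Standard designs are treated in chapter 5.

## 2. DESCRIPTION OF THE STRUCTURE

The plant is
$$x_{t+1}=Ax_t+Bu_t+e_{t+1},\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
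All processes are adapted to a filtration $(\mathcal F_t)$, and $|\cdot|$ is the Euclidean or Frobenius norm. Throughout we assume that, for a constant $c_0>0$,
$$\mathbb E(e_{t+1}|\mathcal F_t)=0,\qquad \mathbb E(e_{t+1}e_{t+1}^T|\mathcal F_t)\ge c_0I,\qquad \mathbb E(\exp(c_0|e_{t+1}|)\,|\mathcal F_t)\le 1/c_0. \tag{2.1}$$

Put $d=n+m$ and $\theta=[A\ \ B]$. A semicolon denotes vertical stacking, and $\varphi_t=(x_t;u_t)$. The *estimator* starts from $\theta_0$ and $R_0>0$ and is given by
$$R_{t+1}=R_t+\varphi_t\varphi_t^T,\qquad P_t=R_t^{-1},\qquad w_t=P_{t+1}\varphi_t,$$
$$\theta_{t+1}=\theta_t+(x_{t+1}-\theta_t\varphi_t)w_t^T .$$
With $Z_t=\theta_t-\theta$ and $\delta_t=Z_t\varphi_t$ this becomes
$$Z_{t+1}=Z_t+(e_{t+1}-\delta_t)w_t^T. \tag{2.2}$$

A *design* is a $C^2$ map $f:U\to\mathbb R^{m\times n}$ on an open set $U$ of models. The *controller* applies $u_t=K_tx_t$, where $K_t=f(\theta_t)$ if $\theta_t\in U$. At other times $K_t$ is arbitrary. We write $\Phi(\vartheta)=[I;f(\vartheta)]$.

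**Definition.** $\Gamma$ is the event that

i) $\theta_t$ eventually stays in a compact subset of $U$, and

ii) $|x_t|\le C\big(1+\sum_{s=1}^t\rho^{t-s}|e_s|\big)$ for all $t$, for some $C<\infty$ and $0<\rho<1$.

The compact set, $C$ and $\rho$ may depend on the realization.

*Remark.* For bounded noise, ii) says that the state is bounded, as assumed in Example 1 of [8]. In general ii) holds if the time varying closed loop is uniformly exponentially stable. In particular, $\Gamma$ is necessary for convergence to a point of $U$ whose gain stabilizes the plant.

**Definition.** A model $\vartheta\in U$ is *self-confirming* if $(\vartheta-\theta)\Phi(\vartheta)=0$. The design is *transversal* at $\vartheta$ if, for every $\omega\ne0$ with $\omega^T\Phi(\vartheta)=0$, there is an $\eta\in\mathbb R^n$ such that
$$\omega^T\Phi'(\vartheta)[\eta\omega^T]\ne0. \tag{2.3}$$

A self-confirming model has the true closed loop under its own gain. This is the closed loop identification property of Borkar and Varaiya [2]. The vectors $\omega=(-f(\vartheta)^Tv;v)$, $v\in\mathbb R^m$, are the directions that the frozen control does not excite. Condition (2.3) says that moving the model in such a direction makes the controller excite it.

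## 3. THEOREMS ON CONVERGENCE

### 3.1. The idea

The martingale part of (2.2) always converges, because $\sum|w_t|^2<\infty$. The difficulty is the drift $\sum\delta_tw_t^T$. The sum $\sum|\delta_t|^2$ typically diverges logarithmically, so the Cauchy–Schwarz inequality just fails.

Under (2.3) the vector $w_t$ is itself disturbed by noise proportional to its size. It therefore cannot remain small but nonzero for long stretches. This gives summability with an exponent below 2, which pairs with an exponent above 2 for $\delta_t$. Since the eigenvalues of $R_t$ may grow at unrelated rates, the argument proceeds from the largest eigenvalue downwards.

### 3.2. Four lemmas

Fix a compact set $\mathcal C\subset U$ and numbers $C_0$ and $0<\rho<1$. Put $G_t=1+\sum_{s=1}^t\rho^{t-s}|e_s|$ and
$$\tau=\inf\{t:\ \theta_t\notin\mathcal C\ \text{ or }\ |x_t|>C_0G_t\}.$$
Assume that $|P_0|+|Z_0R_0^{1/2}|\le C_0$. We may move the time origin and restrict to an event, known at that time, on which this bound holds. Countably many of the resulting events $\{\tau=\infty\}$ cover $\Gamma$.

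By the *data* we mean $\theta,f,\mathcal C,C_0,\rho,c_0$. A random constant $C$ is *tight* if $\mathbb P(C>y)$ is bounded by a function that tends to zero as $y\to\infty$ and depends only on the data and on any indicated exponent.

We use the notation
$$Y_t=P_t[I;K_t],\qquad \pi_t=1+\varphi_t^TP_t\varphi_t .$$
Then
$$w_t=Y_tx_t/\pi_t,\qquad P_t-P_{t+1}=\pi_tw_tw_t^T,\qquad R_{t+1}\le\pi_tR_t .$$
By (2.1) and the Paley–Zygmund inequality there is a $c>0$ such that
$$\mathbb P\big(|y+\mathcal Le_{t+1}|\ge c|\mathcal L|,\ |e_{t+1}|\le 1/c\ \big|\ \mathcal F_t\big)\ge c \tag{3.1}$$
for all $\mathcal F_t$-measurable vectors $y$ and linear maps $\mathcal L$.

**LEMMA 1**

a) For $0\le\alpha<1$ we have $\sum_t w_t^TR_t^\alpha w_t\le \operatorname{tr}P_0^{1-\alpha}/(1-\alpha)$.

b) Let $\psi_r$ and $Q_{r+1}\ge Q_r>0$ be $\mathcal F_r$-measurable, and let $N_t=\sum_{r<t}e_{r+1}\psi_r^T$. Then
$$\mathbb P\big(\sup_t|N_tQ_t^{-1/2}|^2\ge y\big)\le \frac Cy\,\mathbb E\sum_r\psi_r^TQ_{r+1}^{-1}\psi_r .$$
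Here $e$ may be any martingale difference with conditional variance at most the constant $C$.

PROOF

a) The function $\operatorname{tr}R^{\alpha-1}$ is convex and $R^\alpha$ is operator monotone. Hence
$$\operatorname{tr}R_t^{\alpha-1}-\operatorname{tr}R_{t+1}^{\alpha-1}\ge(1-\alpha)w_t^TR_{t+1}^\alpha w_t\ge(1-\alpha)w_t^TR_t^\alpha w_t .$$

b) The conditional mean of the increment of $|N_tQ_t^{-1/2}|^2$ is at most $C\psi_t^TQ_{t+1}^{-1}\psi_t$. Stop at the first passage of level $y$. Q.E.D.

**LEMMA 2**

For every $q$ there is a nonrandom $C_q$, depending only on $q$ and the data, such that
$$\mathbb E\sum_{t<\tau}\big\{(1+|x_t|)^q|Y_t|^2+|Z_{t+1}-Z_t|^2\big\}\le C_q\,\mathbb E\operatorname{tr}P_0 .$$

PROOF

Constants in this proof are nonrandom. For $t+1<\tau$,
$$Y_{t+1}-Y_t=P_{t+1}\big(\Phi(\theta_{t+1})-\Phi(\theta_t)\big)-w_t\varphi_t^TY_t .$$
By (2.2) this has norm at most $CG_{t+1}|w_t|$. It follows that
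$$|Y_{t+1}|\le CG_{t+1}^2|Y_t|,\qquad |Y_tx_{t+1}|\le CG_{t+1}^2(|w_t|+|w_{t+1}|). \tag{3.2}$$

Fix $g$ and apply (3.1) to $Y_tx_{t+1}$. If the event in (3.1) occurs, $G_t\le g$ and $t+1<\tau$, then $|Y_t|\le C_g(|w_t|+|w_{t+1}|)$. For the single time $t=\tau-1$ use $|Y_t|\le C|P_0|$. Lemma 1a gives
$$\mathbb E\sum_{t<\tau}|Y_t|^2\,1\{G_t\le g\}\le C_g\,\mathbb E\operatorname{tr}P_0. \tag{3.3}$$

Let $\Xi_t=\exp(c_0G_t/2)|Y_t|^21\{t<\tau\}$. Since $G_{t+1}\le\rho G_t+1+|e_{t+1}|$, (2.1) and (3.2) give, for $g$ large enough,
$$\mathbb E(\Xi_{t+1}|\mathcal F_t)\le CG_t^4e^{-c_0(1-\rho)G_t/2}\,\Xi_t\le\tfrac12\Xi_t+C|Y_t|^2\,1\{G_t\le g,\ t<\tau\}.$$
Summing and using (3.3) bounds $\mathbb E\sum\Xi_t$, and hence the first term of the lemma. For the second use $|Z_{t+1}-Z_t|\le|e_{t+1}||w_t|+C|x_t|^2|Y_t|$. Q.E.D.

The next lemma is a discrete version of the occupation estimates given by the Itô–Tanaka formula.

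**LEMMA 3**

Let $y_t$ be adapted vectors and $\mathcal L_t$ adapted linear maps, with $\sigma_t=|\mathcal L_t|$. Suppose that $|y_t|\le b$ and $\sum\sigma_t^2\le b$ for a nonrandom $b$. Then, for all $s\le t$,
$$\sum_{s\le r<t}\frac{\sigma_r^2}{(|y_r|+\sigma_r)^{1/2}}\le C\Big(1+\sum_{s\le r<t}|y_{r+1}-y_r-\mathcal L_re_{r+1}|\Big),$$
where $0/0=0$. The random constant $C$ is finite, with a tail bound depending only on $b$ and $c_0$.

PROOF

Put $\Delta_r=|y_r+\mathcal L_re_{r+1}|^{3/2}-|y_r|^{3/2}$. The Hessian of $|y|^{3/2}$ is at least $\frac34|y|^{-1/2}I$. Its first order Taylor remainder for an increment $v$ is therefore at least $\frac38|v|^2(|y|+|v|)^{-1/2}$. By (3.1),
$$\mathbb E(\Delta_r|\mathcal F_r)\ge c\,\sigma_r^2(|y_r|+\sigma_r)^{-1/2}.$$
Also $\mathbb E(\Delta_r^2|\mathcal F_r)\le C\sigma_r^2$, so the martingale $\sum(\Delta_r-\mathbb E(\Delta_r|\mathcal F_r))$ is bounded in $L^2$.

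Since $\mathbb E\sum|\mathcal L_re_{r+1}|^2$ is bounded, all points involved lie in a ball of tight radius. On this ball $|y|^{3/2}$ is Lipschitz, and so
$$\Delta_r\le|y_{r+1}|^{3/2}-|y_r|^{3/2}+C|y_{r+1}-y_r-\mathcal L_re_{r+1}| .$$
Sum over $r$. Q.E.D.

Finally, partition the information matrix and the error as
$$R_t=\begin{pmatrix}X_t&X_tk_t^T\\ k_tX_t&J_t+k_tX_tk_t^T\end{pmatrix},\qquad Z_t=[F_t\ \ 0]+\zeta_t[-k_t\ \ I]. \tag{3.4}$$
Thus $k_t$ is the regression of past inputs on past states, $\zeta_t$ is the error in $B$, and $F_t$ is the closed loop error under the gain $k_t$.

**LEMMA 4**

Almost surely on $\Gamma$, $|x_t|=O(\log t)$, the eigenvalues of $X_t$ are of exact order $t$, $k_t$ is bounded, and
$$|F_tX_t^{1/2}|^2+|\zeta_tJ_t^{1/2}|^2=|Z_tR_t^{1/2}|^2=O(\log t). \tag{3.5}$$
If in addition $K_t$ converges, every limit point of $\theta_t$ is self-confirming.

PROOF

Condition ii) and (2.1) give $|x_t|=O(\log t)$ and $\sum_{s\le t}|x_s|^2=O(t)$. Expand $\sum x_{s+1}x_{s+1}^T$ using the plant equation. The cross terms are $o(t)$ by the martingale strong law, and the noise terms are at least $(c_0-o(1))tI$. Further,
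$$k_{t+1}X_{t+1}=k_tX_t+K_tx_tx_t^T. \tag{3.6}$$
Hence $k_t$ is bounded, and it tends to $\lim K_t$ if that limit exists.

For martingale difference noise with a bounded conditional moment of order above two, Lai and Wei [6, Lemma 1] show that almost surely
$$|Z_tR_t^{1/2}|^2=O(\log(2+\operatorname{tr}R_t)). \tag{3.7}$$
This gives (3.5). In particular $F_t=Z_t[I;k_t]\to0$, which proves the last assertion. Q.E.D.

### 3.3. The case when the design is transversal

**THEOREM 3.1**

Let the $C^2$ design $f$ be transversal at every self-confirming model. Then, almost surely on $\Gamma$, the estimates converge to a self-confirming model, and for every $\varepsilon>0$
$$\sup_t\big|(\theta_t-\theta)R_t^{1/2-\varepsilon}\big|<\infty. \tag{3.8}$$
In particular $\theta_t\to\theta$ almost surely on $\Gamma\cap\{\lambda_{\min}(R_t)\to\infty\}$.

PROOF

All times considered are smaller than $\tau$, and all constants are tight. Inside sums we omit the time index.

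Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $R_t$, with orthonormal eigenvectors $q_j$. Each $\lambda_j$ is nondecreasing in time. Put
$$z_j=|Z_tq_j|,\qquad \bar w_j=|q_j^Tw_t|,\qquad \bar\delta_j=z_j|q_j^T\varphi_t| ,$$
so that $|\delta_t|\le\sum_j\bar\delta_j$. By Lemma 2, $|x_t|^q|Y_t|\le C_q$ for every $q\ge0$, and hence $\pi_t\le C$. Moreover $|q_j^T\varphi_t|$ is bounded both by $C|x_t|$ and by $\lambda_j|Y_t||x_t|$. Therefore
$$|q_j^T\varphi_t|=\pi_t\lambda_j\bar w_j\le C\lambda_j\bar w_j,\qquad |q_j^T\varphi_t|\le C_\varepsilon\lambda_j^\varepsilon. \tag{3.9}$$

Define
$$S(s,t)=1+\sum_{s\le r<t}|w_r||\delta_r| .$$
We shall bound $S$ and prove, for each $j$,
$$(H_j)\qquad \sum_{l\ge j}\lambda_lz_l^2\le C_\varepsilon\lambda_j^\varepsilon\quad\text{at all times, for every }\varepsilon>0 .$$

*Step 1. An exponent below two.* Let $\mathcal L_t\eta=P_t\Phi'(\theta_t)[\eta w_t^T]$ and $\sigma_t=|\mathcal L_t|$. Taylor's formula gives
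$$|Y_{t+1}-Y_t-\mathcal L_te_{t+1}|\le C\big(|P_t-P_{t+1}|+|Z_{t+1}-Z_t|^2+|w_t||\delta_t|\big).$$
The first two terms have tight sums, by monotonicity of $P_t$ and Lemma 2. Apply Lemma 3 to $Y_t$ and $\mathcal L_t$, both set to zero from time $\tau$ on. Over any interval $[s,t)$, Hölder's inequality then gives
$$\sum\sigma^{8/5}\le\Big(\sum\frac{\sigma^2}{(|Y|+\sigma)^{1/2}}\Big)^{4/5}\Big(\sum(|Y|+\sigma)^2\Big)^{1/5}\le CS(s,t)^{4/5}.$$
With $\hat\sigma=\sigma+|x||Y|^2$ and Lemma 2 we obtain
$$\Big(\sum\hat\sigma^{8/5}\Big)^{5/8}\le CS(s,t)^{1/2}. \tag{3.10}$$

*Step 2. The drift caused by the leading directions.* Let $2\le i\le d+1$ and assume $(H_1),\dots,(H_{i-1})$. If $i\le d$, assume also that $\lambda_i\le\lambda_{i-1}^{1/12}$ throughout $[s,t)$. We claim that for $j<i$
$$\sum_{[s,t)}\lambda_j^{1/48}|w|\bar\delta_j\le CS(s,t)^{1/2}. \tag{3.11}$$

By compactness there is an $\epsilon_1>0$ with the following property. Suppose that $\vartheta\in\mathcal C$, that $\omega,\omega'$ are unit vectors, and that
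$$|(\vartheta-\theta)\Phi(\vartheta)|,\quad|\omega'^T\Phi(\vartheta)|,\quad|\omega-\omega'|$$
are all at most $\epsilon_1$. Then the map $\eta\mapsto\omega'^T\Phi'(\vartheta)[\eta\omega^T]$ has norm at least $\epsilon_1$.

At a given time with $w\neq0$ put $\kappa=\lambda_j^{1/12}$. Split $w=w'+w''$ according to the eigenvalues that are at most $\kappa$ and those above $\kappa$. The latter have indices $l<i$, so they satisfy $z_l\le C\kappa^{-1/4}$. Hence
$$|Z\Phi|\le C\kappa^{-1/4}+C\kappa|Y| .$$
For $\omega'=w'/|w'|$ and any matrix $M$ we have $|\omega'^TM|\le\kappa|PM|$. Taking $\omega=w/|w|$, we find a tight $C_1$ such that
$$\kappa\ge C_1,\quad\kappa|Y|\le 1/C_1,\quad|w''|\le|w|/C_1\quad\Longrightarrow\quad\epsilon_1|w|\le\kappa\sigma .$$

Times with $\kappa<C_1$ contribute at most $C\sum|w|^2$ to (3.11), by (3.9). If $\kappa|Y|>1/C_1$, then $|w|\le|Y||x|\le C_1\kappa|x||Y|^2$. So at all remaining times
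$$|w|\le C|w''|+C\kappa\hat\sigma. \tag{3.12}$$

By $(H_j)$ and (3.9),
$$\bar\delta_j\le C_\varepsilon\lambda_j^{1/2+\varepsilon}\bar w_j,\qquad \bar\delta_j\le C_\varepsilon\lambda_j^{-1/2+\varepsilon}.$$
Since $|w''|\le\kappa^{-1/3}(w^TR^{2/3}w)^{1/2}$, the first term of (3.12) contributes at most
$$C_\varepsilon\sum(w^TR^{2/3}w)^{1/2}\,\lambda_j^{1/2-1/144+\varepsilon}\,\bar w_j .$$
For small $\varepsilon$ this is bounded, by Cauchy–Schwarz and Lemma 1a. For the second term note that
$$\sum(\lambda_j^{5/48}\bar\delta_j)^{8/3}\le C_\varepsilon\sum\lambda_j^{17/18+3\varepsilon}\,\bar w_j^2\le C .$$
Hölder's inequality and (3.10) now prove (3.11).

*Step 3. Proof of $(H_i)$, given $(H_j)$ for $j<i$.* For $\mu=2^p$, $p\ge1$, let $s=s(\mu)$ be the first time at which $\lambda_{i-1}\ge\mu^{192}$. If $i=1$, let $s=0$.

Given $t$, take the least such $\mu$ with $\lambda_i(t)\le\mu$. If $t<s$, then $(H_{i-1})$ already gives $(H_i)$ at time $t$. Otherwise we have, throughout $[s,t]$,
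$$\lambda_l\le\mu\quad(l\ge i),\qquad\lambda_l\ge\mu^{192}\quad(l<i).$$

Put $W=\sum_{[s,t)}|w|\sum_{j<i}\bar\delta_j$. By (3.11), $W\le C\mu^{-4}S(s,t)^{1/2}$. By (3.9), $S(s,t)\le1+W+C\mu$. Together these give $S(s,t)\le C\mu$ and
$$W\le C\mu^{-7/2}. \tag{3.13}$$

Now cap the information matrix at the level $\nu=\mu^3$:
$$Q_r=(P_r+\nu^{-1}I)^{-1},\qquad \psi_r=Q_{r+1}w_r,\qquad V_r=|Z_rQ_r^{1/2}|^2=\sum_l\frac{\lambda_l\nu}{\lambda_l+\nu}z_l^2 .$$
It suffices to show that $V_t\le C_\varepsilon\mu^\varepsilon$.

This bound holds for $V_s$. If $s=0$, then $V_s\le C_0^2$. If $s\ge1$, then $\lambda_{i-1}(s)\le\pi_{s-1}\mu^{192}$. We use $(H_{i-1})$ for the terms $l\ge i$, and $z_l^2\le C\mu^{-96}$ for the terms $l<i$.

We have $Q_{r+1}-Q_r=Q_rP_r\varphi_r\psi_r^T$ and $I-Q_rP_r=Q_r/\nu$. Hence
$$Z_{r+1}Q_{r+1}=Z_rQ_r+(e_{r+1}-\beta_r)\psi_r^T,\qquad\beta_r=\nu^{-1}Z_rQ_r\varphi_r .$$
Since $Q_r$ increases,
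$$V_t^{1/2}\le V_s^{1/2}+\Big|\sum_{s\le r<t}e_{r+1}\psi_r^TQ_t^{-1/2}\Big|+C\sum_{s\le r<t}|\beta_r||\psi_r|. \tag{3.14}$$

For the middle term, the number $\psi_r^TQ_{r+1}^{-1}\psi_r=w_r^TQ_{r+1}w_r$ is at most one, and
$$\det Q_{r+1}/\det Q_r=1+\pi_rw_r^TQ_{r+1}w_r .$$
As $Q_r\le\nu I$, the sum of these numbers is at most a nonrandom multiple of $p$. Apply Lemma 1b from the stopping time $s(2^p)$, at level $yp^3$, and sum over $p$. The square of the middle term is thus at most $Cp^3$, simultaneously for all $p$ and $t$.

For the last term, (3.9) gives
$$|\beta_r|\le\sum_{j<i}\bar\delta_j+C\mu^2\nu^{-1}|w_r| .$$
Clearly $|\psi_r|\le\nu|w_r|$. Also $\psi_r=(1+\pi_rw_r^TQ_{r+1}w_r)Q_rw_r$, so Lemma 1a gives
$$\sum|\psi_r|^2\le C\mu^2+C\nu^2\mu^{-96}\le C\mu^2 .$$
Hence $\sum|\beta_r||\psi_r|\le\nu W+C\le C$ by (3.13). This proves $(H_i)$.

*Step 4. Conclusion.* All the $(H_j)$ hold, and so
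$$\sup_{t<\tau}|Z_tR_t^{1/2-\varepsilon}|\le C_\varepsilon. \tag{3.15}$$
Step 2 with $i=d+1$ gives $S(0,t)\le1+CS(0,t)^{1/2}$. Thus the drift in (2.2) is absolutely summable on $\{\tau=\infty\}$. The martingale part is bounded in $L^2$, so $\theta_t$ converges. The limit is self-confirming by Lemma 4. Q.E.D.

### 3.4. The case when there is one input

For an analytic design with one input, no transversality is needed for convergence of the control law.

**THEOREM 3.2**

Let $m=1$ and let $f$ be real analytic. For every plant, almost surely on $\Gamma$, the gain $K_t$ converges to a limit $K_\infty$ and all limit points of $\theta_t$ are self-confirming.

Moreover, the estimates converge unless $f$ is identically $K_\infty$ on a connected component of
$$\{\vartheta\in U:\ (\vartheta-\theta)[I;K_\infty]=0\}.$$

PROOF

We argue on $\Gamma$, for large times, with constants depending on the realization. In (3.4), $J_t$ is now a scalar. Put
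$$D_t=K_t-k_t,\qquad d_t=D_tx_t,\qquad\gamma_t=1-x_t^TX_{t+1}^{-1}x_t,\qquad v_t=\gamma_td_t/J_{t+1}.$$
The last row of $P_t$ is $[-k_t\ \ 1]/J_t$. Hence $|D_t|\le J_t|Y_t|$, and $v_t$ is the last entry of $w_t$. The recursions become
$$k_{t+1}=k_t+d_tx_t^TX_{t+1}^{-1},\qquad J_{t+1}=J_t+\gamma_td_t^2,$$
$$\zeta_{t+1}=(1-a_t)\zeta_t+v_t(e_{t+1}-F_tx_t),\qquad a_t=v_td_t=1-J_t/J_{t+1}. \tag{3.16}$$
Note that $v_t^2\le1/J_t-1/J_{t+1}$.

*Step 1. The sequence $k_t$ converges.* Call $t$ *rich* if $J_t>t^{1/4}$. At other times $|k_{t+1}-k_t|\le Ct^{-3/4}|x_t|^2|Y_t|$, which is summable by Lemma 2. We may therefore assume that there are infinitely many rich times.

Let $\mathcal T$ be the union of the intervals $[s,s^2]$ over rich $s$. On $\mathcal T$ we have $J_t\ge t^{1/8}$, so $\theta_t\to\theta$ along $\mathcal T$ by (3.5). Thus $\theta\in U$, and $K_t\to K^*=f(\theta)$ along $\mathcal T$. If $[s,t]\subset\mathcal T$, then (3.6) gives
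$$|k_t-K^*|\le C\frac st|k_s-K^*|+C\max_{s\le r\le t}|K_r-K^*|. \tag{3.17}$$

If $\mathcal T$ contains all large times, it follows that $k_t\to K^*$. Otherwise its maximal intervals $[s_i,t_i]$ satisfy $t_i\ge s_i^2$, so $k_{t_i}\to K^*$. Summability outside $\mathcal T$ extends this convergence to the gaps and to the times $s_i$. Then (3.17) extends it to all times.

In every case, write $k_\infty=\lim k_t$.

*Step 2. An alternative.* Define
$$g(k,\zeta)=f(\theta+\zeta[-k\ \ 1])-k .$$
By (3.4) and (3.5),
$$D_t=g(k_t,\zeta_t)+O\big(\sqrt{\log t/t}\big). \tag{3.18}$$
The increments of $\zeta_t$ tend to zero by Lemma 2. Its limit set is therefore compact and connected, and lies in one component of the domain of $g(k_\infty,\cdot)$. If this function vanishes on that component, (3.18) gives $K_t\to k_\infty$. This is the exceptional case of the theorem.

Otherwise, analyticity shows that some derivative of $g(k_\infty,\cdot)$, possibly of order zero, is nonzero at each limit point. Let $m_j(t)$ be the largest absolute value at $(k_t,\zeta_t)$ of a $\zeta$-derivative of order $j$ of a component of $g$. By compactness there are $p$ and $c>0$ such that
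$$\max_{j\le p}m_j(t)\ge c\quad\text{for all large }t. \tag{3.19}$$

*Step 3. Under (3.19), $\sum|v_t||F_tx_t|<\infty$.* Consider a dyadic block $[T,2T)$. On it $|F_tx_t|\le T^{-1/2+o(1)}$. A set $\mathcal S$ of times in the block therefore contributes at most
$$T^{o(1)}\Big(\frac{\#\mathcal S}{T}\sum_{t\in\mathcal S}v_t^2\Big)^{1/2}. \tag{3.20}$$

For the rich times, $\sum v_t^2\le T^{-1/4}$. At the other times with $|D_t|>T^{-1/8}$ we have $|Y_t|\ge cT^{-3/8}$, so there are $O(T^{3/4})$ of them by Lemma 2. In both cases (3.20) is at most a negative power of $T$.

At the remaining times, $m_0(t)$ and $|v_t|$ are at most $h_0=T^{-1/9}$. Put $h_{j+1}=h_j^{1/5}$. As in the usual sublevel set argument, (3.19) gives a $j<p$ with $m_j(t)\le h_j$ and $m_{j+1}(t)>h_{j+1}$. So one of finitely many derivatives $\psi$ of order $j$ satisfies
$$|\psi(k_t,\zeta_t)|\le h_j,\qquad|\nabla_\zeta\psi(k_t,\zeta_t)|>h_j^{1/5}. \tag{3.21}$$

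Apply Lemma 3 with $y_t=\psi(k_t,\zeta_t)$ and $\mathcal L_t=v_t\nabla_\zeta\psi(k_t,\zeta_t)^T$. To meet its nonrandom bounds, multiply $\psi$ by a smooth cutoff that equals one near the limit set. Countably many derivatives and cutoffs suffice for all realizations.

The remainder in Lemma 3 is at most
$$C\big(|k_{t+1}-k_t|+a_t+|v_t||F_tx_t|+|\zeta_{t+1}-\zeta_t|^2\big).$$
Its sum over the block is at most $T^{o(1)}$. This follows from $|k_{t+1}-k_t|\le C|x_t|^2/t$, from $\sum a_t\le\log(J_{2T}/J_T)$, and from (3.20) and Lemma 2.

Each time satisfying (3.21) and $|v_t|\le h_0$ contributes at least $cv_t^2h_j^{-1/10}$ to the left side of Lemma 3. Hence $\sum v_t^2\le h_p^{1/10}T^{o(1)}$ over the remaining times. Again (3.20) is at most a fixed negative power of $T$, and summation over the blocks proves the claim.

*Step 4. Conclusion.* Now $\zeta_{t+1}=(1-a_t)\zeta_t+\eta_t$, where $\sum\eta_t$ converges. With $r_t=\sum_{s\ge t}\eta_s\to0$ we have
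$$\zeta_{t+1}+r_{t+1}=(1-a_t)(\zeta_t+r_t)+a_tr_t .$$
If $\sum a_t<\infty$, this sequence has summable increments. Otherwise it tends to zero. So $\zeta_t$ converges, and by (3.4) so do $\theta_t$ and $K_t$. Lemma 4 completes the proof. Q.E.D.

### 3.5. An extension of Theorem 3.1

The tight constants let us verify the boundedness assumption when the structure starts from an informative experiment.

**EXTENSION TO THEOREM 3.1**

Let $\theta\in U$, let $f$ be transversal at $\theta$, and let $A+Bf(\theta)$ be stable. For all $M,\varepsilon>0$ there is an $N$ with the following property. If
$$R_0\ge NI,\qquad |x_0|+|Z_0R_0^{1/2}|\le M,$$
then, with probability at least $1-\varepsilon$, the event $\Gamma$ occurs, $\sup_t|\theta_t-\theta|\le\varepsilon$, and the estimates converge.

PROOF

Take for $\mathcal C$ a ball around $\theta$ of radius at most $\varepsilon$. Choose it so small that $f$ is transversal on it and all $A+Bf(\vartheta)$, $\vartheta\in\mathcal C$, are strict contractions in one norm. For suitable $C_0$ and $\rho$, independent of $N\ge1$, the time $\tau$ is then the exit time from $\mathcal C$.

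The proof of Theorem 3.1 used transversality only in $\mathcal C$. By (3.15), $|Z_t|\le CN^{-1/4}$ for $t<\tau$, with $C$ tight. By Lemma 2, $\mathbb E\sup_{t<\tau}|Z_{t+1}-Z_t|^2=O(1/N)$. Hence $\mathbb P(\tau<\infty)\to0$ as $N\to\infty$. Q.E.D.

## 4. A STRUCTURE THAT DOES NOT CONVERGE

We now show that Theorem 3.2 extends neither to the estimates nor to two inputs. It follows that transversality cannot be dropped from Theorem 3.1.

The construction starts from the inconsistency example of Lai and Wei [6, Example 1], in which the regressor follows the mean of past noise and the estimate has a wrong limit. We produce this bias by a time invariant design and make its direction turn.

Let $n=3$, $m=2$, $A=0$ and $B=0$. The states $x_t=e_t=(\eta_t;\xi_t)$, with $\eta_t\in\mathbb R^2$, are independent standard Gaussian vectors. In the first two rows of a model, let $\hat a,\hat b\in\mathbb R^2$ be the coefficients of $\xi$ and of the first input. On $U=\{\hat b\neq0\}$ define an analytic design by
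$$u^{(1)}=-\ell(\hat b)^T\hat a\;\xi,\qquad u^{(2)}=\frac{\hat b^T\eta}{|\hat b|},\qquad \ell(b)=\frac{b+(\log|b|)\,b^\perp}{|b|^2}. \tag{4.1}$$
Here $b^\perp$ is $b$ turned a right angle counterclockwise. Outside $U$ the gain is zero.

For convenience, start the clock at $t=N$ with $R_N=NI$. Let the initial model be zero except for $\hat b_N=(e^{y_N};0)$, where $y_N>0$ solves $1/y_N-y_N=\log N$.

**THEOREM 4.1**

With a probability that tends to one as $N\to\infty$, the event $\Gamma$ occurs and
$$\hat b_t=(\cos\Theta_t;\sin\Theta_t)+o(1),\qquad\Theta_t=\log\log\log t+\Theta^*+o(1)$$
for a random $\Theta^*$. The gain of the second input then has a whole circle of limit points.

If the second input is removed, the same statements about $\Gamma$ and $\hat b_t$ hold. In that case the control law converges and the estimates do not.

PROOF

In Steps 1–4, constants are nonrandom and independent of $N$, which is large. Sums start at $N$.

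Consider the auxiliary least squares regression of $\eta_{t+1}$ on $(\xi_t,u^{(1)}_t)$ alone, with the same initial values. Define $X_t,k_t,J_t,F_t,\zeta_t,D_t,d_t,\gamma_t,v_t$ for it as in (3.4) and (3.16). Thus
$$X_tF_t=\sum_{s<t}\eta_{s+1}\xi_s,\qquad d_t=D_t\xi_t,\qquad\gamma_t=X_t/X_{t+1}.$$
With $\epsilon_t=F_t\xi_t$ we have
$$J_{t+1}=J_t+\gamma_td_t^2,\qquad\zeta_{t+1}=\zeta_t+v_t(\eta_{t+1}-\epsilon_t-d_t\zeta_t). \tag{4.2}$$

The omitted regressors are $\chi_t=(\eta_t;u_t^{(2)})$. Put $H_t=NI+\sum_{s<t}\chi_s\chi_s^T$ and
$$\alpha_t=H_t^{-1/2}\sum_{s<t}\chi_s\xi_s,\qquad\beta_t=H_t^{-1/2}\sum_{s<t}\chi_s(u_s^{(1)}-k_t\xi_s),\qquad\Sigma_t=\sum_{s<t}\eta_{s+1}\chi_s^TH_t^{-1/2}.$$
Finally let $L_t=N+\log(t/N)$, so that $L_t\ge\log t$.

*Step 1. Probability estimates.* With probability tending to one, the following hold for all $N\le s\le t$:

a) $|e_t|\le\log t$, $\ t/2\le X_t\le2t$, and $X_t|F_t|^2\le(\log t)^{2/3}$.

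b) $\sum_{r<t}\gamma_r\epsilon_r\epsilon_r^T=\log(t/N)\,I+O(L_t^{2/3})$.

c) $\big|\sum_{s\le r<t}v_r\eta_{r+1}\big|\le J_s^{-1/3}$.

d) $|\alpha_t|^2+|\Sigma_t|^2\le C\log t$.

e) $\big|H_t^{-1/2}\sum_{r<t}\gamma_rd_r\chi_r1\{|D_r|\le r^{-1/3}\}\big|\le1$.

The first two bounds in a) are Gaussian tail estimates. The third follows from Doob's fourth moment inequality, which gives a failure probability $O(j^{-4/3})$ on $[2^j,2^{j+1})$.

For b), sum the identity
$$\gamma_r\epsilon_r\epsilon_r^T=(1-\gamma_r)\eta_{r+1}\eta_{r+1}^T+\gamma_r(\eta_{r+1}\epsilon_r^T+\epsilon_r\eta_{r+1}^T)+X_rF_rF_r^T-X_{r+1}F_{r+1}F_{r+1}^T .$$
Under a), $\sum_{r<t}(1-\gamma_r)=\log(t/N)+O(1)$. Stopped when a) fails, the martingales
$$\sum(1-\gamma_r)(\eta_{r+1}\eta_{r+1}^T-I)\qquad\text{and}\qquad\sum L_r^{-2/3}\gamma_r\eta_{r+1}\epsilon_r^T$$
have total variances $O(1/N)$ and $O(\sum r^{-1}L_r^{-4/3})=O(N^{-1/3})$. Doob's inequality and summation by parts give b).

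In the same way, c) follows because $\sum J_{r+1}^{1/3}v_r\eta_{r+1}$ has total variance $O(N^{-1/3})$.

For d) and e), observe that $\chi_t$ and $D_t$ are determined by $\eta_t$ and the noise before time $t$. Thus $\xi_t$ is independent of them, and $\gamma_t\xi_t$ is conditionally centred by symmetry. The inequality of [1, Theorem 1] for conditionally standard Gaussian noise states that, with probability at least $1-1/N$,
$$|\alpha_t|^2\le\log(\det H_t/\det H_N)+2\log N\quad\text{for all }t .$$
It applies also to each row of $\Sigma_t$, and gives d). By Lemma 1b, the probability that e) fails is at most
$$\mathbb E\sum_r r^{-2/3}\chi_r^TH_{r+1}^{-1}\chi_r\le C\sum_{2^j\ge N/2}j\,2^{-2j/3}\to0,$$
where the sum over each dyadic block was bounded by the increment of $\log\det H$.

From now on assume a)–e). Put $y_t=\log|\zeta_t|$. We prove by induction that
$$L_t/2\le J_t\le2L_t,\qquad y_t>0,\qquad|1/y_t-y_t-\log J_t|\le1. \tag{4.3}$$
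This holds at $t=N$.

*Step 2. The omitted regressors have little effect.* Suppose (4.3) holds up to time $t$. We claim that up to that time $|D_t|\le t^{-1/3}$ and
$$\hat b_t=\zeta_t+O(L_t^{-1/2}),\qquad d_t=-\ell(\zeta_t)^T\epsilon_t+O\big(L_t^{-1/2}|\epsilon_t|+t^{-1}\log^2t\big). \tag{4.4}$$

Assume the claim at earlier times. The increment of $H_r^{1/2}\beta_r$ is
$$\gamma_rd_r\chi_r-(k_{r+1}-k_r)H_r^{1/2}\alpha_r,$$
and $|k_{r+1}-k_r|\le Cr^{-4/3}\log^2r$. Since $H_r$ increases, d) and e) give $|\beta_t|\le2$.

Let $\hat C_t$ be the coefficient of $\chi$ in the first two rows of the full estimate, and put $M_t=\hat C_tH_t^{1/2}$. The normal equations read
$$\hat a_t+k_t\hat b_t=F_t-M_t\alpha_t/X_t,\qquad\hat b_t=\zeta_t-M_t\beta_t/J_t,$$
$$M_t\big(I-\alpha_t\alpha_t^T/X_t-\beta_t\beta_t^T/J_t\big)=\Sigma_t-F_t\alpha_t^T-\zeta_t\beta_t^T .$$
The last one gives $|M_t|\le C\sqrt{\log t}$. Since $\ell(b)^Tb=1$, the design gives $D_t=-\ell(\hat b_t)^T(\hat a_t+k_t\hat b_t)$. The claim at time $t$ follows.

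*Step 3. Averaging.* Let (4.3) hold before time $t$. Take $s<t$, and write $L=L_s$, $\ell=\ell(\zeta_s)$ and $h=\log(t/s)$. Suppose that $h\le2L^{3/4}$.

By b) and (4.4), the sums of $|\epsilon_r|^2$ and $d_r^2$ over $[s,t)$ are $O(L^{3/4})$. By (4.2) and c), both $\zeta$ and $\log J$ then vary by $O(L^{-1/4})$ on $[s,t]$. Freezing them in (4.2) and using b) once more gives
$$J_t-J_s=|\ell|^2h+O(L^{2/3}),\qquad\zeta_t-\zeta_s=\frac h{J_s}\big(\ell-|\ell|^2\zeta_s\big)+O(L^{-1/3}). \tag{4.5}$$

Let $\Theta$ be the argument of $\zeta$, followed continuously. In the coordinates $(y,\Theta,\log J)$, (4.5) is an Euler step of length $h/J_s$, with error $O(L^{-1/3})$, for the vector field
$$e^{-2y}\,\big(-y^2,\ y,\ 1+y^2\big).$$
This field has the first integrals
$$\Psi_1=1/y-y-\log J,\qquad\Psi_2=\Theta+\log y .$$
By (4.3), $y$ is of order $1/\log L$. So the first and second derivatives of $\Psi_i$ are $O(\log^3L)$ along the step, and each $\Psi_i$ changes by $O(L^{-1/3}\log^3L)$.

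*Step 4. Closing the induction.* Divide time into blocks with $L^{3/4}\le h\le2L^{3/4}$, the last one possibly shorter. While $L$ doubles there are $O(L^{1/4})$ blocks. Hence
$$|\Psi_i(t)-\Psi_i(s)|\le CL_s^{-1/13}\qquad(s\le t). \tag{4.6}$$
Also $|\ell|^2=(1+y^2)e^{-2y}$ is uniformly close to one, so (4.5) keeps $J_t/L_t$ close to one. As $\Psi_1(N)=0$, this proves (4.3) at time $t$, and thus at all times.

Now fix $N$ and let $t\to\infty$. Then $J_t\sim\log t$, both $\Psi_i$ converge, and $y_t\sim1/\log\log t$. With (4.4) this gives the stated formula for $\hat b_t$.

*Step 5. The event $\Gamma$ occurs.* Condition ii) is trivial, and $|\hat b_t|\to1$. It remains to bound the other entries of $\theta_t$.

By (4.6), $\Theta$ changes by an amount of exact order $1/\log L_t$ between the times $\sqrt t$ and $t$. On each of the windows $[\sqrt t/2,\sqrt t]$ and $[t/2,t]$, the gain $\hat b/|\hat b|$ varies by only $O(L_t^{-1/4})$. So for every unit vector $(p;q)\in\mathbb R^2\times\mathbb R$, on one of the windows the vector $p+q\hat b_s/|\hat b_s|$ has norm at least $c/\log L_t$ and is constant up to $O(L_t^{-1/4})$. The strong law for $\sum\eta_s\eta_s^T$ then gives
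$$\lambda_{\min}(H_t)\ge c\sqrt t/\log^2L_t .$$
If the second input is removed, this bound is immediate and Steps 1–4 are unchanged.

In the coordinates $(\xi,\,u^{(1)}-k_t\xi,\,\chi)$, the bounds on $\alpha_t$ and $\beta_t$ give $R_t\ge\frac12\operatorname{diag}(X_t,J_t,H_t)$. Since $k_t$ converges, $\lambda_{\min}(R_t)\ge c\log t$. By (3.7), $\theta_t$ is bounded. Finally, the gain $k_t+D_t$ of the first input converges. Q.E.D.

*Remark.* The rotation in this example takes place among self-confirming models. It is governed by the second differential equation in Step 3, whose time variable is $\log\log t$ rather than $\log t$.

## 5. APPLICATIONS

**Example 1. Linear quadratic control**

Let the weights $W_x$ and $W_u$ be positive definite, let $U$ be the set of stabilizable pairs, and let $f$ be the optimal stationary gain. For a model $[\hat A\ \ \hat B]$ write $K$ for the gain, $A_c=\hat A+\hat BK$, and $\Pi>0$ for the solution of the Riccati equation. Then $A_c$ is stable and
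$$\Pi=W_x+K^TW_uK+A_c^T\Pi A_c,\qquad W_uK+\hat B^T\Pi A_c=0. \tag{5.1}$$
The design is analytic by the implicit function theorem.

We need the derivative in the direction $\eta v^T[-K\ \ I]$. This computation is known; see Simchowitz and Foster [12], and Polderman [11] for the underlying identifiability problem. In this direction $\dot A_c=\hat B\dot K$. By (5.1), $\dot\Pi=A_c^T\dot\Pi A_c$, so $\dot\Pi=0$. The second equation then gives
$$v^T\dot K=-\big(v^T(W_u+\hat B^T\Pi\hat B)^{-1}v\big)\,\eta^T\Pi A_c .$$
The design is therefore transversal wherever $A_c\ne0$.

At a self-confirming model, $A_c=A+BK$. If this matrix vanished, (5.1) would give $K=0$ and hence $A=0$. Theorem 3.1 thus yields the following.

**COROLLARY**

Let $A\neq0$ and let the noise satisfy (2.1). Almost surely on $\Gamma$, the least squares estimates in the certainty equivalence linear quadratic regulator converge, and the limit gain stabilizes the plant. If the plant is stabilizable, the extension in section 3.5 also applies.

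For Gaussian noise, this removes the exceptional set of [5] for this regulator, on $\Gamma$ and among plants with $A\ne0$.

**Example 2. Designs with one input**

Theorem 3.2 applies to every design given by a rational formula, on the set where the denominators do not vanish. Pole placement on controllable pairs and unconstrained finite horizon quadratic control are of this kind. In each case the gain converges almost surely on $\Gamma$, and the limiting closed loop is the one designed for any limit model. For pole placement it therefore has the assigned poles.

In particular, consider the first order example of [8], written as $x_{t+1}=ax_t+bu_t+e_{t+1}$, with both coefficients estimated and $f=-\hat a/\hat b$ on $\{\hat b\ne0\}$. Almost surely on $\Gamma$ the gain converges and $a+bK_\infty=0$. The minimum variance law is reached without fixing the input coefficient.

## 6. REFERENCES

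[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári: Improved algorithms for linear stochastic bandits. Advances in Neural Information Processing Systems 24, 2011.

[2] V. Borkar, P. Varaiya: Adaptive control of Markov chains, I: Finite parameter set. IEEE Trans. Automatic Control 24, 1979.

[3] L. Guo: Self-convergence of weighted least-squares with applications to stochastic adaptive control. IEEE Trans. Automatic Control 41, 1996.

[4] L. Guo, H.-F. Chen: The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. IEEE Trans. Automatic Control 36, 1991.

[5] P. R. Kumar: Convergence of adaptive control schemes using least-squares parameter estimates. IEEE Trans. Automatic Control 35, 1990.

[6] T. L. Lai, C. Z. Wei: Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics 10, 1982.

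[7] Z. Liu: Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831, 2026.

[8] L. Ljung: Convergence Concepts for Adaptive Structures. Report 7218 (B), Lund Institute of Technology, Division of Automatic Control, 1972.

[9] L. Ljung: Analysis of recursive stochastic algorithms. IEEE Trans. Automatic Control 22, 1977.

[10] K. Nassiri-Toussi, W. Ren: On the convergence of least squares estimates in white noise. IEEE Trans. Automatic Control 39, 1994.

[11] J. W. Polderman: On the necessity of identifying the true parameter in adaptive LQ control. Systems & Control Letters 8, 1986.

[12] M. Simchowitz, D. J. Foster: Naive exploration is optimal for online LQR. Proc. 37th International Conference on Machine Learning, 2020.

[13] J. Sternby: On consistency for the method of least squares using martingale theory. IEEE Trans. Automatic Control 22, 1977.
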